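# Compiling Abduction into Ground Horn Clauses: the Price of Completing StartSet

Claude

*Autonomous unpublished manuscript*

**Abstract.** Progol5 finds the head atoms of its hypotheses by running a fixed definite program, made of the background knowledge and its contrapositives, on each seed example. Ray, Broda and Russo showed that this program misses some heads, and replaced it by abduction. This paper asks whether a better program of similar size would have sufficed, and shows that in general it would not. For ground theories of size $s$ with $n\le s$ abducible atoms, and for fixed $k$, the smallest ground definite program computing the $k$-atom explanations of every seed has worst-case size $\Theta(n^k s)$. The program may use recursion and new atoms, but not negation as failure. Thus one copy of the theory per candidate explanation is optimal up to a factor depending only on $k$, and completing StartSet costs $\Theta(s^2)$. Moreover, on a suitable set of seeds, any sound program that explains a fraction $\delta$ has size $\Omega(\delta n^k s)$. For $k=1$, size $\Omega(s^2/\log^4 s)$ can be necessary even when every missed abducible head has a refutation with a single merge. The bounds are unconditional, and the hard theories are obtained by the probabilistic method.

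## 1 Introduction

An Inductive Logic Programming system that completes a theory must decide which atoms, if assumed, would account for a given example. Progol5 [Mug95, MB00] does this with a routine called STARTSET. The background knowledge is extended with contrapositive clauses, and candidate atoms are then obtained by ordinary deduction. The extension is a definite program, it serves for every seed example, and for clauses of bounded length it is only a constant factor larger than the original theory.

Ray, Broda and Russo [RBR03] discovered that STARTSET is incomplete. Their procedure HAIL uses abduction instead, and also admits explanations with several atoms, which become the heads of a *Kernel Set*. However, their counterexample can be repaired by adding one clause to the contrapositives. It is therefore natural to ask whether the fault lies only in the choice of clauses. Does every theory have a small definite extension that finds all of the missing atoms, or at least most of them?

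This paper determines the cost of such a repair for ground theories. If the theory has size $s$ and there are $n$ abducible atoms, then all $k$-atom explanations are computed by a program of size $O(n^k s)$ that contains a separate copy of the theory for each candidate. The main result is that, for fixed $k$ and in the worst case, no ground definite program improves on this by more than a constant factor. On the hard theories, a sound program that explains a fraction $\delta$ of a certain set of seeds must pay a fraction $\Omega(\delta)$ of the full cost. For $k=1$, a sound repair of linear size therefore succeeds on only a fraction $O(1/n)$ of those seeds.

A second result shows where the cost first appears. The counterexample of [RBR03] needs one merge of identical literals. Recovering just the atoms that need one merge can already require nearly quadratic size.

The main proof rests on a direct sum argument for definite programs. Many copies of one Boolean function are placed on overlapping blocks of input atoms, in such a way that each clause of any program can do essential work for only a constant number of copies.

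Section 2 fixes notation. Section 3 defines extensions and gives the upper bound. Section 4 proves the matching lower bound, and Section 5 treats the case of one merge. Section 6 draws consequences for first-order programs, CNF encodings and monotone circuits. Related work and open questions follow.

## 2 Background

This section recalls the notions needed from [RBR03] and two standard tools.

Unless stated otherwise, a *theory* is a finite set of ground definite clauses. A clause is written $v \leftarrow u_1,\dots,u_r$, and a set of atoms is also regarded as a set of facts. The *size* $\|T\|$ of a theory is its number of atom occurrences. The notation $T\vdash v$ means that the atom $v$ is in the least model of $T$, or equivalently that it has a finite proof tree. A theory is *acyclic* if no atom depends on itself.

Logarithms are to base 2, and $[r]=\{1,\dots,r\}$. For a Boolean function $f$, the number of inputs with value 1 is written $|f|$. The integer $k\ge1$ is fixed, and constants in asymptotic notation may depend on it.

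### 2.1 Bottom Sets and Kernel Sets

A learning problem specifies which atoms may head a hypothesis and which may describe an example, as formalised below.

**Definition 1 (Domain).** A *domain* $\langle B,A,F,\epsilon\rangle$ consists of a theory $B$, disjoint sets $A$ and $F$ of atoms occurring in $B$, and an atom $\epsilon\notin A\cup F$. The atoms of $A$ are *abducible*. Each $X\subseteq F$ determines a *seed* $e_X=(\epsilon\leftarrow X)$. A set $\Delta\subseteq A$ is an *explanation* of $e_X$ if $B\cup X\cup\Delta\vdash\epsilon$. The domain is *proper* if $B\cup F\nvdash\epsilon$, so that no seed is already covered.

In a proper domain, an abducible $\alpha$ belongs to the positive part $Bot^+(B,e_X)$ of the Bottom Set exactly when $\{\alpha\}$ is an explanation [RBR03, Proposition 3]. More generally, the explanations are the subsets of $A$ that form the heads of a Kernel Set [RBR03, Definition 10].

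A *C-refutation* for $\alpha$ and $e_X$ is a resolution refutation of $B\cup X\cup\{\leftarrow\epsilon\}\cup\{\alpha\}$ that uses the input clause $\alpha$ at most once. Clauses are sets, and a *merge* occurs when a resolvent inherits the same literal from both parents.

### 2.2 Contrapositives

Each atom $v$ has a new companion $v^*$, representing its negation. For every clause $v\leftarrow u_1,\dots,u_r$ of $B$ and every $i\in[r]$, the theory $Contra(B)$ contains
$$u_i^*\leftarrow v^*,u_1,\dots,u_{i-1},u_{i+1},\dots,u_r.$$
Let $B^*=B\cup Contra(B)\cup\{\epsilon^*\}$. The idealised $StartSet(B,e_X)$ of [RBR03] is then the set of atoms $\alpha$ with $B^*\cup X\vdash\alpha^*$. The seed enters only through the facts $X$.

### 2.3 Circuits and Sunflowers

Every Boolean function of $\ell$ variables has a circuit with $O(2^\ell/\ell)$ binary gates [Lup58].

A circuit becomes an acyclic theory of proportional size by the usual *dual-rail translation*. Each wire $z$ receives atoms $z^0$ and $z^1$. A gate $z=y\circ w$ yields the four clauses $z^{b\circ b'}\leftarrow y^b,w^{b'}$, and a constant yields a fact. If exactly one atom of each input wire is supplied, then exactly the atom for the correct value of each wire is derived.

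A *sunflower* is a family of sets whose pairwise intersections all equal one set, here called the *core*. Any family of more than $j!\,(r-1)^j$ distinct $j$-element sets contains a sunflower with $r$ members [ER60].

## 3 Extensions of a Background Theory

This section defines a class of programs that includes $B^*$ and every repair of it by further definite clauses, and gives two simple members of the class.

**Definition 2 (Extension).** A *$k$-extension* of a domain is a theory $P$ together with distinct atoms $\Delta^*\notin F$, one for each $k$-element set $\Delta\subseteq A$. It *finds* $\Delta$ for the seed $e_X$ if $P\cup X\vdash\Delta^*$. It is *sound* if, for every $X\subseteq F$, it finds only explanations of $e_X$. It is *complete* if, for every $X\subseteq F$, it finds all $k$-element explanations of $e_X$.

For $k=1$, the atom $\{\alpha\}^*$ is written $\alpha^*$. An extension need not contain $B$, may be recursive, and may use any number of new atoms. No limit is placed on the effort spent in constructing it.

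The following observation describes what the contrapositives achieve. It makes explicit, for ground theories, the link with merge-free refutations suggested in [RBR03, Section 4].

**Proposition 1 (Contrapositive Extension).** The theory $B^*$ is a sound 1-extension. It finds $\alpha$ for $e_X$ iff $\epsilon$ has a proof tree from $B\cup X\cup\{\alpha\}$ that uses the hypothesis $\alpha$ exactly once. If no body in $B$ has more than $b$ atoms, then $\|B^*\|\le(b+1)\|B\|+1$.

*Proof.* The unstarred consequences of $B^*\cup X$ are those of $B\cup X$, and each contrapositive has exactly one starred body atom. So $\alpha^*$ is derivable iff there is a sequence $\epsilon=v_0,\dots,v_r=\alpha$ in which each $v_{i+1}$ occurs in the body of a clause of $B$ with head $v_i$, and the other body atoms of that clause follow from $B\cup X$. Such a sequence is precisely the path from the root to the only hypothesis leaf of a proof tree. This also gives soundness. Finally, a clause has at most $b$ contrapositives, each of its own size. ∎

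**Example 1 (A Local Repair).** The counterexample of [RBR03] has $B=\{a\leftarrow b,c;\ \ b\leftarrow c\}$, with $\epsilon=a$, $A=\{c\}$ and $F=\emptyset$. The only proof tree for $a$ uses $c$ twice, so $B^*$ misses $c$. Adding $c^*\leftarrow a^*$ gives a sound and complete extension.

A repair that always works is to test each candidate on its own copy of $B$. For $k=1$ this is the familiar simulation of the failed literal test [BKNW09].

**Proposition 2 (Copying Extension).** For any family $\mathcal C$ of $k$-element subsets of $A$, there is a sound $k$-extension of size at most $3|\mathcal C|\,\|B\|$ that finds, for every seed, all of its explanations in $\mathcal C$.

*Proof.* For each $\Delta\in\mathcal C$, take a copy of $B$ with every atom $v$ renamed $v_\Delta$. Add the clauses $x_\Delta\leftarrow x$ for $x\in F$ and the facts $\alpha_\Delta$ for $\alpha\in\Delta$, and let $\Delta^*=\epsilon_\Delta$. Each copy has size $\|B\|+2|F|+k\le3\|B\|$. For $\Delta\notin\mathcal C$, let $\Delta^*$ be an unused atom. ∎

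## 4 Optimality of Copying

This section proves that Proposition 2 is optimal in the worst case, even for extensions that are allowed to miss most explanations.

**Theorem 1 (Price of Completeness).** For each $k\ge1$ there are constants $c,C>0$ with the following property. For all sufficiently large $s$ and all $n$ with $k\le n\le s$, there are a proper domain and a non-empty set $E$ of its seeds such that:

1. $|A|=n$ and $\|B\|\le Cs$, the theory $B$ is acyclic, and its bodies have at most two atoms;
2. each seed in $E$ has exactly one explanation with at most $k$ atoms, and that explanation has $k$ atoms;
3. for $0<\delta\le1$, every sound $k$-extension that finds this explanation for at least $\delta|E|$ seeds of $E$ has size at least $c\,\delta n^k s$;
4. for $n^{-k}\le\delta\le1$, some sound $k$-extension of size at most $C\delta n^k s$ does so.

In the domain constructed below, the abduced atoms act as an address. The theory uses this address to select about $\log s$ bits from the seed, and applies a function $g$ to them. It needs only one circuit for $g$, because it handles one address at a time. An extension has to handle all addresses together.

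### 4.1 Construction

The following parameters are used throughout the section:
$$\lambda=\lceil\tfrac12\log s\rceil,\quad q=2^\lambda,\quad \ell=\lfloor\log(s\log s)\rfloor,$$
$$d=12k,\quad R=2\big((d+1)!\,2^{d(d+1)}+1\big).$$
Thus $\sqrt s\le q<2\sqrt s$ and $2^\ell/\ell=\Theta(s)$, while $d$ and $R$ depend only on $k$. An *address* is an element of $\Sigma=\{0,1\}^{2k\lambda}$, and a *cell* is an element of $[\ell]\times\{0,1\}^\lambda$.

The first ingredient assigns a block of $\ell$ cells to each address. There are far more addresses than cells, so the blocks overlap. The proposition controls these overlaps while keeping the blocks cheap to compute.

**Proposition 3 (Blocks).** For large $s$ there are maps $h_1,\dots,h_\ell:\Sigma\to\{0,1\}^\lambda$, jointly computed by a circuit of size $O(\log^3s)$, whose blocks $S(\sigma)=\{(t,h_t(\sigma)):t\in[\ell]\}$ satisfy the following.

(a) Distinct addresses have distinct blocks.

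(b) Among any $R$ distinct addresses there are $2^d+1$ whose blocks form a sunflower with a core of at most $d$ cells.

*Proof.* Let $\nu=2k\lambda+\lceil\log\ell\rceil$, and identify the pairs $(\sigma,t)$ with distinct elements of the field $\mathbb F_{2^\nu}$ by concatenating their bits. Choose a uniformly random polynomial of degree less than $6kR$ over this field. Let $h_t(\sigma)$ be the first $\lambda$ bits of its value at $(\sigma,t)$. By interpolation, any $6kR$ of these values are independent and uniform. Horner's rule computes each $h_t$ with $O(\nu^2)$ gates, which gives the size bound.

For $I\subseteq\Sigma$, define the *excess*
$$ex(I)=\ell|I|-\Big|\bigcup_{\sigma\in I}S(\sigma)\Big|.$$
Fix $r\in\{2,R\}$ and a set $I$ of $r$ addresses, ordered lexicographically. Call $(\sigma,t)\in I\times[\ell]$ a *repeat* if $h_t(\sigma)=h_t(\tau)$ for some earlier $\tau\in I$. There are exactly $ex(I)$ repeats.

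There are at most $(r^2\ell)^{3kr}$ ways to specify $3kr$ repeats together with a witness $\tau$ for each. The resulting equations involve at most $6kr$ values, and each determines a different value from an earlier one. They therefore hold with probability $q^{-3kr}$. Since $|\Sigma|=q^{2k}$, the probability that some $I$ of size $r$ has excess at least $3kr$ is at most
$$q^{2kr}\,(r^2\ell/q)^{3kr}=(r^6\ell^3/q)^{kr},$$
which tends to zero. Fix a polynomial for which $ex(I)<3k|I|$ whenever $|I|\in\{2,R\}$.

Two blocks then share fewer than $6k<\ell$ cells, which proves (a).

For (b), let $|I|=R$, and call a cell *shared* if it lies in at least two blocks of $I$. A cell lying in $j\ge2$ blocks contributes $j-1\ge j/2$ to the excess. So the numbers of shared cells in the $R$ blocks sum to less than $6kR$, and at least $R/2$ blocks have at most $d$ shared cells.

In each of these blocks, choose a subset $T(\sigma)$ of $d+1$ cells that includes all its shared cells. These subsets are distinct, as each contains an unshared cell, and $T(\sigma)\cap T(\tau)=S(\sigma)\cap S(\tau)$. Since $R/2>(d+1)!\,(2^d)^{d+1}$, some $2^d+1$ of them form a sunflower. The corresponding blocks form a sunflower with the same core, which consists of shared cells and so has size at most $d$. ∎

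The second ingredient is a function that cannot be approximated from below by a small program, even when all functions of few variables are supplied free of charge.

**Definition 3 (Labelled Program).** A *junta* is a function $\{0,1\}^\ell\to\{0,1\}$ that depends on at most $d$ coordinates. A *labelled program* is a theory $L$ with an output atom, and with a junta $\varphi_v$ attached to every atom $v$ that is not a head in $L$. It computes the function $f$ for which $f(a)=1$ iff the output atom is derivable from $L\cup\{v:\varphi_v(a)=1\}$.

**Proposition 4 (Hard Function).** For large $\ell$ there is a function $g:\{0,1\}^\ell\to\{0,1\}$ with $|g|\ge2^{\ell-1}$ such that, whenever a labelled program $L$ computes a function $f\le g$,
$$|f|\le2(\ell+4)\|L\|.$$

*Proof.* This is a one-sided form of Shannon's counting argument [Sha49]. For large $\ell$ there are at most $\ell^d2^{2^d}\le2^\ell$ juntas.

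Consider a labelled program of size $m\le2^\ell$. Name its head atoms by numbers in $[m]$, and replace every other atom by its label. The computed function is determined by the list of the $m$ occurrences, each with a bit saying whether it starts a clause, followed by the output atom. Programs of size $m$ therefore compute at most
$$\big(2(m+2^\ell)\big)^{m+1}\le2^{(\ell+2)(m+1)}$$
functions.

For a uniformly random $g$, a fixed $f$ satisfies $f\le g$ with probability $2^{-|f|}$. So the probability that, for some $m\le2^\ell$, a program of size $m$ computes an $f\le g$ with $|f|\ge(\ell+4)(m+1)$ is at most $\sum_{m\ge0}4^{-(m+1)}=1/3$. Also $|g|\ge2^{\ell-1}$ with probability at least $1/2$.

Hence some $g$ has $|g|\ge2^{\ell-1}$ and satisfies $|f|<(\ell+4)(m+1)$ for every $f\le g$ computed in size $m$, the case $m>2^\ell$ being trivial. This gives the claim when $m\ge1$. When $m=0$, the function $f$ is a junta with $|f|<\ell+4\le2^{\ell-d}$, and so $f=0$. ∎

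The domain can now be described. Partition $n$ abducibles into classes $A_1,\dots,A_k$, each of size at least $\lfloor n/k\rfloor$. Give the members of each class distinct codes $(u,u')\in\{0,1\}^\lambda\times\{0,1\}^\lambda$, which is possible because $q^2\ge n$.

A *transversal* is a set $\Delta\subseteq A$ containing exactly one atom from each class. It is identified with the address formed by concatenating its $k$ codes. The number $N$ of transversals satisfies $(n/2k)^k\le N\le n^k$.

The set $F$ has two atoms $x^0_{t,u}$ and $x^1_{t,u}$ for each cell $(t,u)$. The theory $B$ has four parts.

1. *Encoding.* For each $\alpha\in A_j$ with code $(u,u')$, include
$$o_j\leftarrow\alpha,\qquad p_{j,u}\leftarrow\alpha,\qquad p'_{j,u'}\leftarrow\alpha.$$
For all $j\in[k]$, $u\in\{0,1\}^\lambda$ and $i\in[\lambda]$, include
$$z_{j,i}^{u_i}\leftarrow p_{j,u},\qquad z_{j,\lambda+i}^{u_i}\leftarrow p'_{j,u}.$$

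2. *Addressing.* Include the dual-rail translation of the circuit of Proposition 3. Its input wires are the $z_{j,i}$, and its output wire $w_{t,i}$ carries bit $i$ of $h_t$.

3. *Selection.* For each cell $(t,u)$ and each $b\in\{0,1\}$, include
$$y_t^b\leftarrow x_{t,u}^b,\,w_{t,1}^{u_1},\dots,w_{t,\lambda}^{u_\lambda},\qquad r_t\leftarrow y_t^b.$$

4. *Evaluation.* Include the dual-rail translation of a circuit of size $O(2^\ell/\ell)$ for the function $g$ of Proposition 4, with input wires $y_1,\dots,y_\ell$ and output wire $\gamma$. Add
$$\epsilon\leftarrow\gamma^1,o_1,\dots,o_k,r_1,\dots,r_\ell.$$

The parts have sizes $O(n+\sqrt s\log s)$, $O(\log^3s)$, $O(\sqrt s\log^2s)$ and $O(s)$, and $B$ is acyclic. Finally, split long bodies into chains of two-atom bodies using new atoms. This at most triples the size and changes no explanation. The domain is proper, since $o_1$ requires an abducible.

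For a transversal $\Delta$ and $a\in\{0,1\}^\ell$, define
$$X^-(\Delta,a)=\{x^{a_t}_{t,h_t(\Delta)}:t\in[\ell]\},\qquad X^+(\Delta,a)=F\setminus\{x^{1-a_t}_{t,h_t(\Delta)}:t\in[\ell]\}.$$
Both sets spell out $a$ on the block of $\Delta$. Outside that block, the first contains no atoms and the second contains all of them.

**Proposition 5 (Explanations).** If $X$ is $X^-(\Delta,a)$ or $X^+(\Delta,a)$, then $\Delta$ explains $e_X$ iff $g(a)=1$. If $X=X^-(\Delta,a)$, then no other set of at most $k$ abducibles explains $e_X$.

*Proof.* When a transversal $\Delta'$ is assumed, parts 1 and 2 derive exactly the dual-rail values of its address and of each $h_t(\Delta')$. Hence $y_t^b$ is derived iff $x^b_{t,h_t(\Delta')}\in X$. For $\Delta'=\Delta$ and either choice of $X$, the circuit for $g$ receives exactly the input $a$, and all $o_j$ and $r_t$ hold. This proves the first claim.

An explanation must yield every $o_j$, so one with at most $k$ atoms is a transversal $\Delta'$. If $\Delta'\ne\Delta$, then $h_t(\Delta')\ne h_t(\Delta)$ for some $t$, by Proposition 3(a). The atom $r_t$ is then not derivable from $B\cup X^-(\Delta,a)\cup\Delta'$. ∎

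### 4.2 Lower Bound

Call a theory $P$ *normal* if no atom of $F$ is a head in $P$. Any extension can be made normal by renaming each $x\in F$ that occurs in it to a new atom $x'$ and adding $x'\leftarrow x$. This at most triples its size and does not change what it finds.

Fix a normal $k$-extension $P$. The next definition identifies the atoms of $P$ that, as far as one transversal is concerned, can be replaced by juntas.

**Definition 4 (Essential Atom).** For an atom $v$ and a transversal $\Delta$, define Boolean functions $v^-_\Delta\le v^+_\Delta$ on $\{0,1\}^\ell$ by
$$v^\pm_\Delta(a)=1\iff P\cup X^\pm(\Delta,a)\vdash v.$$
The atom $v$ is *simple* for $\Delta$ if some junta $\varphi$ satisfies $v^-_\Delta\le\varphi\le v^+_\Delta$. Otherwise it is *essential* for $\Delta$.

Every $x\in F$ is simple for every $\Delta$, since by normality $x^-_\Delta$ depends on at most one coordinate. The central step is that an atom cannot be essential for many transversals.

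**Proposition 6 (Bounded Sharing).** Every atom is essential for fewer than $R$ transversals.

*Proof.* Suppose $v$ is essential for $R$ transversals. By Proposition 3(b), they include $\Delta_1,\dots,\Delta_{2^d+1}$ whose blocks form a sunflower with a core of at most $d$ cells. Let $K\subseteq[\ell]$ be the set of first coordinates of the core cells. Then $|K|\le d$, and for $i\ne j$,
$$h_t(\Delta_i)=h_t(\Delta_j)\iff t\in K.\tag{1}$$

For each $i$, define the junta
$$\varphi_i(b)=\max\{v^-_{\Delta_i}(a):a|_K=b|_K\}.$$
It satisfies $v^-_{\Delta_i}\le\varphi_i$. As $v$ is essential for $\Delta_i$, it cannot also satisfy $\varphi_i\le v^+_{\Delta_i}$. So there are strings $a^i,b^i$ such that
$$a^i|_K=b^i|_K,\qquad v^-_{\Delta_i}(a^i)=1,\qquad v^+_{\Delta_i}(b^i)=0.$$

There are at most $2^d$ restrictions to $K$, so $a^i|_K=b^j|_K$ for some $i\ne j$. An atom of $X^-(\Delta_i,a^i)$ can be absent from $X^+(\Delta_j,b^j)$ only if, for some $t$, both $h_t(\Delta_i)=h_t(\Delta_j)$ and $a^i_t\ne b^j_t$. By (1) this is impossible. Hence
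$$X^-(\Delta_i,a^i)\subseteq X^+(\Delta_j,b^j).$$
But $P$ derives $v$ from the smaller set and not from the larger, contradicting monotonicity. ∎

Let $P_\Delta$ consist of the clauses of $P$ whose heads are essential for $\Delta$. Make it a labelled program with output $\Delta^*$ as follows. Each simple atom is labelled by a junta witnessing its simplicity, and each essential atom that is not a head is labelled by the constant 0. Let $f_\Delta$ be the function computed.

**Proposition 7 (Localisation).** For every transversal $\Delta$,
$$(\Delta^*)^-_\Delta\le f_\Delta\le(\Delta^*)^+_\Delta.$$

*Proof.* Fix $a$. Let $M^\pm$ be the least model of $P\cup X^\pm(\Delta,a)$, and let $M$ be the least model of $P_\Delta\cup\{v:\varphi_v(a)=1\}$. It suffices to show $M^-\subseteq M\subseteq M^+$.

The set $M^+$ is a model of $P_\Delta\subseteq P$. It contains every $v$ with $\varphi_v(a)=1$, since $\varphi_v\le v^+_\Delta$. Thus $M\subseteq M^+$.

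For the other inclusion, use induction on the least height of a proof tree of $v\in M^-$. If $v$ is simple, then $\varphi_v(a)\ge v^-_\Delta(a)=1$, so $v\in M$. If $v$ is essential, then $v\notin F$, so the root of the tree uses a clause of $P$ with head $v$. That clause belongs to $P_\Delta$, and its body atoms are in $M$ by induction. Hence $v\in M$. ∎

Neither proposition assumes that $P$ is acyclic.

*Proof of Theorem 1.* Use the domain of Section 4.1, which satisfies claim 1. Let $E$ consist of the seeds with body $X^-(\Delta,a)$, where $\Delta$ is a transversal and $g(a)=1$. They are distinct by Proposition 3(a), so $|E|=N|g|\ge N2^{\ell-1}$. Claim 2 is given by Proposition 5.

For claim 3, let $P_0$ be a sound $k$-extension that succeeds on at least $\delta|E|$ seeds of $E$, and let $P$ be its normal version. Soundness and Proposition 5 give $(\Delta^*)^+_\Delta\le g$. By Proposition 7, therefore, $f_\Delta\le g$. The same proposition shows that $P$ succeeds on at most $|f_\Delta|$ of the seeds in $E$ whose explanation is $\Delta$. By Propositions 4 and 6,
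$$\delta N2^{\ell-1}\le\sum_\Delta|f_\Delta|\le2(\ell+4)\sum_\Delta\|P_\Delta\|\le2(\ell+4)R\,\|P\|\le6(\ell+4)R\,\|P_0\|.$$
For large $s$, one has $2^\ell/(\ell+4)\ge s/4$, and so
$$\|P_0\|\ge\frac{\delta\,n^k s}{48R\,(2k)^k}.$$

For claim 4, apply Proposition 2 to any $\lceil\delta N\rceil\le2\delta n^k$ transversals. Each of them explains $|E|/N$ seeds of $E$, and no seed is counted twice. ∎

**Corollary 1 (Worst-Case Size).** Let $k$ be fixed, $s$ large and $k\le n\le s$. Over domains with $|A|\le n$ and $\|B\|\le s$, the worst-case size of a smallest sound and complete $k$-extension is $\Theta(n^k s)$.

*Proof.* The upper bound is Proposition 2. For the lower bound, take $C\ge1$ and apply Theorem 1 with $\delta=1$, $s'=\lfloor s/C\rfloor$ and $n'=\min(n,s')$. ∎

## 5 The Cost of a Single Merge

This section shows that a nearly quadratic cost arises from the mildest failure of STARTSET. By Proposition 1, hypotheses used once are found in linear size when bodies are bounded. In the domains below, as in Example 1, every hypothesis is used exactly twice.

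**Theorem 2 (Price of One Merge).** For all sufficiently large $s$ there is a proper domain in which $B$ is acyclic, has size $O(s)$ and has bodies of at most three atoms, such that:

1. whenever $\{\alpha\}$ explains a seed, there is a C-refutation for $\alpha$ and that seed with exactly one merge;
2. every sound and complete 1-extension has size $\Omega(s^2/\log^4s)$.

The theory will test two inner products, one along each use of the hypothesis. Each test is cheap, but their conjunction is a dense relation with no large rectangle. Let $m$ be the largest integer with $m2^m\le s$, and put $n=m2^m=\Theta(s)$ and $\theta=m^2$.

**Proposition 8 (Two Inner Products).** For large $m$ there are pairs $(u_i,u_i')\in\mathbb F_2^m\times\mathbb F_2^m$, for $i\in[n]$, such that
$$G=\{(i,j):u_i\cdot u_j=0\text{ and }u_i'\cdot u_j'=0\}$$
has at least $n^2/8$ elements and contains no set $I\times J$ with $|I|,|J|\ge\theta$.

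*Proof.* Choose all vectors independently and uniformly. Each $(i,j)$ belongs to $G$ with probability at least $1/4$. Since $|G|\le n^2$, it follows that $|G|\ge n^2/8$ with probability at least $1/8$.

Call a pair of subspaces $(V,V')$ *small* if $\dim V+\dim V'\le m$. A small pair is specified by a list of $m$ vectors and a point at which to split the list, so there are at most $(m+1)2^{m^2}$ of them. For a fixed small pair, the probability that $(u_i,u_i')\in V\times V'$ for at least $\theta$ indices $i$ is at most
$$\binom n\theta2^{-m\theta}\le(3m/\theta)^\theta=(3/m)^{m^2}.$$
The union bound $(m+1)(6/m)^{m^2}$ tends to zero. Fix a choice with $|G|\ge n^2/8$ in which every small pair captures fewer than $\theta$ indices.

Suppose $I\times J\subseteq G$. Let $V,V'$ be the spans of the $u_i$ and of the $u_i'$ for $i\in I$, and define $W,W'$ likewise for $J$. Orthogonality gives $\dim V+\dim W\le m$ and $\dim V'+\dim W'\le m$. So $(V,V')$ or $(W,W')$ is small, and $|I|<\theta$ or $|J|<\theta$. ∎

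*Proof of Theorem 2.* Let $A=\{\alpha_1,\dots,\alpha_n\}$ and $F=\{x_1,\dots,x_n\}$. For all $r\in[m]$, all $b\in\mathbb F_2$, and all $v,w\in\mathbb F_2^m$ that agree outside coordinate $r$, let $B$ contain
$$p(r,\,w,\,b+v_rw_r)\leftarrow p(r-1,\,v,\,b).$$
These clauses rewrite a vector one coordinate at a time and accumulate an inner product. Thus $p(m,w,b)$ follows from $p(0,u,0)$ iff $b=u\cdot w$. Include a second copy with predicate $p'$, and for all $i,j\in[n]$ include
$$p(0,u_i,0)\leftarrow\alpha_i,\qquad p'(0,u_i',0)\leftarrow\alpha_i,$$
$$\epsilon\leftarrow x_j,\ p(m,u_j,0),\ p'(m,u_j',0).$$
The domain is proper, and $B$ is acyclic of size $O(n)$. The set $\{\alpha_i\}$ explains $e_X$ iff $(i,j)\in G$ for some $x_j\in X$.

For claim 1, take such a $j$. Resolve $\leftarrow\epsilon$ with the clause containing $x_j$, and remove $x_j$ using the seed. Unfold the $p$ atom until it becomes $\alpha_i$, and then do the same for the $p'$ atom. The last of these steps is the only merge and yields $\leftarrow\alpha_i$. One use of $\alpha_i$ ends the refutation.

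The proof of claim 2 adapts the classical argument for Boolean sums [Meh79, Pip80]. Let $P$ be a sound, complete and normal 1-extension. For an atom $v$, put
$$D(v)=\{j:P\cup\{x_j\}\vdash v\}.$$
Call $v$ *heavy* if $|D(v)|\ge\theta$, and *light* otherwise. Let $Z_i=\{x_j:(i,j)\notin G\}$, and call $v$ *open for $i$* if $P\cup Z_i\nvdash v$.

If $v$ is open for $i$, then monotonicity gives $\{i\}\times D(v)\subseteq G$. By Proposition 8, a heavy atom is therefore open for fewer than $\theta$ indices. By soundness, $\alpha_i^*$ is open for $i$.

Let $(i,j)\in G$. By completeness, $\alpha_i^*$ has a proof tree from $P\cup\{x_j\}$. A clause of $P$ whose head is open for $i$ must have a body atom that is open for $i$. Descending through such atoms from the root cannot end at a fact of $P$, so it ends at $x_j$. This gives a path
$$x_j=v_0,\ v_1,\ \dots,\ v_r=\alpha_i^*,\qquad r\ge1,$$
on which every atom $v$ is open for $i$ and has $j\in D(v)$.

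By normality $D(x_j)=\{j\}$, so $v_0$ is light. Let $t$ be the least index with $v_t$ heavy, or $t=r$ if there is none. Charge $(i,j)$ to the occurrence of $v_{t-1}$ in the body of the clause used at $v_t$.

Consider an occurrence that receives a charge. Its atom is light, which leaves fewer than $\theta$ possible values of $j$. If the head of its clause is heavy, there are fewer than $\theta$ possible values of $i$. If the head is light, it equals $\alpha_i^*$ and determines $i$. So each occurrence receives at most $\theta^2$ charges, and
$$\|P\|\ge|G|/\theta^2\ge n^2/(8m^4).$$
Dropping normality loses at most a factor of three. ∎

## 6 Consequences

This section transfers Theorem 1 to three other ways of computing explanations.

A first-order program, such as an abductive meta-interpreter, can be short. If it is definite and receives the seed as a set of facts, the lower bound applies instead to the ground instances that it activates.

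**Corollary 2 (First-Order Programs).** Take a domain from Theorem 1. Let $\Pi$ be a definite program, possibly with variables and function symbols, and let the $\Delta^*$ be distinct ground atoms outside $F$. Suppose that, for all $X\subseteq F$ and all $k$-element $\Delta\subseteq A$, one has $\Pi\cup X\models\Delta^*$ iff $\Delta$ explains $e_X$. Then the ground instances of $\Pi$ whose bodies hold in the least Herbrand model of $\Pi\cup F$ have total size $\Omega(n^k s)$.

*Proof.* By monotonicity, a ground proof from any $\Pi\cup X$ uses only these instances and the facts $X$. So the instances are either infinite in number or form a sound and complete $k$-extension. ∎

A CNF formula $\phi$, possibly with auxiliary variables, is an *encoding* of $B$ if its models, restricted to the atoms of $B$, are exactly the models of $B$. The encoding is *domain consistent* if, for every set $\rho$ of literals over those atoms that is consistent with $B$, unit propagation on $\phi\wedge\rho$ derives every literal over those atoms entailed by $B\wedge\rho$. The copying construction of [BKNW09] gives such encodings of length $O(s^2)$ for Horn formulae of length $s$. This is optimal, even when the encoding need not be Horn.

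**Corollary 3 (Unit Propagation).** There are definite Horn formulae of length $O(s)$ all of whose domain consistent encodings have $\Omega(s^2)$ literal occurrences.

*Proof.* Take $B$ from Theorem 1 with $k=1$ and $n=s$, and let $\phi$ be such an encoding. Introduce an atom $[l]$ for each literal $l$, identifying $[x]$ with $x$ for $x\in F$. For each clause $l_1\vee\dots\vee l_r$ of $\phi$, take new atoms $\pi_i,\pi_i'$, the facts $\pi_0$ and $\pi'_{r+1}$, and for $i\in[r]$ the clauses
$$\pi_i\leftarrow\pi_{i-1},[\neg l_i],\qquad\pi_i'\leftarrow\pi'_{i+1},[\neg l_i],\qquad[l_i]\leftarrow\pi_{i-1},\pi'_{i+1}.$$
Add the fact $[\neg\epsilon]$.

The resulting theory has size linear in the length of $\phi$. Together with $X$, it derives $[l]$ iff unit propagation on $\phi\wedge X\wedge\neg\epsilon$ derives $l$. Since the domain is proper, $X\cup\{\neg\epsilon\}$ is consistent with $B$. So, for $\alpha\in A$, the atom $[\neg\alpha]$ is derived iff $B\wedge X\wedge\neg\epsilon\models\neg\alpha$, that is, iff $\{\alpha\}$ explains $e_X$. Setting $\alpha^*=[\neg\alpha]$ gives a sound and complete 1-extension. ∎

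Contrapositives pass information backwards through a theory, much as reverse-mode differentiation does through an arithmetic circuit. There, all first partial derivatives cost only a constant factor more than the function itself [BS83]. The corresponding statement for switching on one input of a monotone Boolean circuit fails by the largest possible order.

**Corollary 4 (Monotone Circuits).** For large $s$ there is a Boolean function $f$, with a monotone circuit of size $O(s)$ and $s$ distinguished variables $\alpha_1,\dots,\alpha_s$, such that every monotone circuit of fan-in two computing all of $f|_{\alpha_1=1},\dots,f|_{\alpha_s=1}$ has $\Omega(s^2)$ gates.

*Proof.* With the same $B$, let $f(Y)=1$ iff $B\cup Y\vdash\epsilon$, for $Y\subseteq A\cup F$. As $B$ is acyclic, $f$ has a monotone circuit of size $O(s)$. Given a circuit for the $s$ restrictions, set its inputs in $A$ to 0. Write each AND gate as one clause and each OR gate as two. The result is a sound and complete 1-extension of proportional size. ∎

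## 7 Related Work

Contrapositives come from Stickel's theorem prover [Sti86] and were brought into Progol by Muggleton and Bryant [MB00]. Yamamoto [Yam00] computed Bottom Set heads by abduction. The incompleteness of STARTSET, its connection with merging, and Kernel Sets are due to [RBR03]. Later work, such as [RBR04, KBR09], enlarges the class of derivable hypotheses. The present paper keeps that class fixed and measures the cost of reaching it by a program compiled in advance.

Single-atom explanations are *failed literals* of the Horn formula $B\wedge X\wedge\neg\epsilon$. Järvisalo and Korhonen [JK14] showed that detecting a failed literal in time $O(s^{2-\eta})$, for some $\eta>0$, would refute the Strong Exponential Time Hypothesis, even for Horn formulae. Their result covers arbitrary algorithms but is conditional. Theorem 1 covers only definite programs, but it is unconditional, allows unlimited preprocessing, and is tight up to a constant factor.

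Bessiere et al. [BKNW09] gave the copying construction, used the dual-rail simulation of unit propagation on which Corollary 3 relies, and related encodings to monotone circuits up to polynomial factors. Kučera and Savický [KS20] found Horn formulae whose propagation complete equivalents are exponentially large without auxiliary variables. With auxiliary variables, their examples have encodings of linear size. Corollary 3 determines the worst-case cost of domain consistency when such variables are allowed. The dual-rail realisation of circuits in abductive theories is standard; see [Yan26] for a recent use.

The closest antecedent of the main proof is the theorem of Galbiati and Fischer [GF81] that monotone circuit size is additive for two functions with at most one common variable. With disjoint blocks, the construction of Section 4 has room for only $O(s/\log s)$ copies of $g$, and so stops at $s^2/\log s$ for every $k$. Propositions 3, 6 and 7 give additivity, up to a constant factor, for polynomially many overlapping blocks.

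For $n$ of order $s$, bounds within polylogarithmic factors for *complete, acyclic* extensions can also be extracted from the clique lower bounds of Alon and Boppana [AB87], by letting each abducible select an edge. Theorem 1 gives the exact order for all $k\le n\le s$, permits recursion, and determines the trade-off for incomplete extensions.

In Section 5, the inner product network is the standard one for Sylvester matrices, and the charging argument follows Mehlhorn [Meh79] and Pippenger [Pip80]; see the survey [JS13]. The additional ingredient is that one merge suffices to intersect two such networks and remove all large rectangles.

## 8 Conclusion

The incompleteness of STARTSET cannot in general be removed by a better ground definite program of similar size. A sound and complete replacement has quadratic size in the worst case, and nearly quadratic size even when one merge suffices. For Kernel Sets with a fixed number of heads, testing every candidate on a separate copy of the theory is optimal up to a constant factor. On the hard theories, accepting incompleteness saves only in proportion to the seeds given up.

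These results concern worst-case program size. They do not bound the running time of arbitrary abductive algorithms, and the hard theories are not explicit. Two questions remain open. The first is whether the factor $\log^4s$ in Theorem 2 can be removed. The second is whether negation as failure permits smaller extensions. Proposition 6 depends on monotonicity, and direct sum statements are known to fail for circuits with negation [Uhl74], so that question needs a different method.
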